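\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{List Reconstruction from Exponentially Many Reads:\\
Capacity and the Optimal List-Size Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the list reconstruction problem, a decoder receives $N$ distinct reads of a codeword of length $n$, each with at most $r$ substitutions, and lists the codewords consistent with all of them. Earlier work mostly bounds the list through the minimum distance of the code. We instead optimize over all codes of a given rate. The alphabet size $q\ge2$ is fixed, $r=\alpha n$ with $0<\alpha<1-1/q$, and $N=e^{\nu n}$ with $\nu$ positive and smaller than the volume exponent of a ball. For every rate, we determine the exponent of the smallest possible worst-case list size. We also determine the capacity: at rate $\epsilon$ below it, random codes have lists of size $O(\epsilon^{-1}\log(1/\epsilon))$, and above it every code has exponential lists. For binary codes the formulas are explicit and show two transitions. The main tool is a counting version of Harper's isoperimetric theorem, which holds for every fixed alphabet and is sharp on the exponential scale.
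\end{abstract}

\section{Introduction}
Fix an alphabet $\Sigma=\{0,\ldots,q-1\}$ with $q\ge2$. Write $d(x,y)$ for the Hamming distance on $\Sigma^n$ and $B_r(x)$ for the set of words within distance $r$ of $x$. A codeword of $\mathcal C\subseteq\Sigma^n$ is consistent with a set $Y$ of reads if it lies in $B_r(y)$ for every $y\in Y$. We study
\begin{equation*}
L_r^{(n)}(q,M,N)=\min_{|\mathcal C|\ge M}\ \max_{|Y|\ge N}
\Bigl|\mathcal C\cap\bigcap_{y\in Y}B_r(y)\Bigr|.
\end{equation*}
This is the shortest list that a code of size $M$ can guarantee from $N$ distinct reads. A code guarantees lists of fewer than $m$ words exactly when any $m$ of its balls have fewer than $N$ common points.

Levenshtein~\cite{lev} introduced reconstruction from several reads, and Yaakobi and Bruck~\cite{yb} studied the list version. For codes of a given minimum distance and a fixed number of errors, Junnila et al.~\cite{jll,jllp} obtained exact numbers of reads in many cases. Codes designed for a prescribed number of reads have also been studied when the number of errors is fixed~\cite{ckny,ysxgs}. Reads that are far from each other are used for decoding in~\cite{scky,wyz}.

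Less is known for a linear number of errors. Vu, Wang and Vu~\cite{vwv} computed the exponent of the largest intersection of three binary balls whose radius and center distances are linear in $n$. This gives the exponential number of reads at which minimum distance forces a list of size two. Their result leads to a more basic question: how much information can be stored when exponentially many reads are available, and how long must the list be?

Two boundary cases are classical. With one read, the problem is list decoding, whose capacity is $\log q-h(\alpha)$ for $r=\alpha n$~\cite{elias}. Here logarithms are natural, $H$ is the binary entropy function, and $h(p)=H(p)+p\log(q-1)$. With $\mathcal C=\Sigma^n$, it is the vertex-isoperimetric problem, which Harper solved for $q=2$~\cite{harper}. For larger alphabets and the related diametric problem, see~\cite{harper2,ayz,ak}. To our knowledge, neither the capacity nor the optimal list size was known between these two cases.

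We determine both, the latter on the exponential scale. Let $r=\alpha n$, $N=e^{\nu n}$ and $M=e^{Rn}$, where
\begin{equation}\label{eq:range}
0<\alpha<1-1/q,\qquad 0<\nu<h(\alpha),\qquad 0<R\le\log q
\end{equation}
are fixed. Our main result, Theorem~\ref{thm:main}, is that
\begin{equation*}
L_r^{(n)}(q,M,N)=\exp\bigl((\Lambda_q(R,\alpha,\nu)+o(1))n\bigr),
\end{equation*}
where $\Lambda_q$ is given by an entropy optimization over two blocks of coordinates. Theorem~\ref{thm:cap} identifies the capacity $C_q(\alpha,\nu)$. Below it there are codes whose list size does not depend on $n$, and above it $\Lambda_q>0$. For binary codes and $\nu=H(s)$ with $0<s<\alpha$,
\begin{equation*}
C_2(\alpha,\nu)=\log2-H\Bigl(\frac{\alpha-s}{1-2s}\Bigr).
\end{equation*}
Just above this rate, $\Lambda_2$ grows quadratically in $R-C_2$. Only from a second critical rate onward does it equal the value that Harper's theorem suggests.

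The proof rests on Theorem~\ref{thm:far}. Given the sizes of two sets, it bounds from below the proportion of their pairs that are far apart, and products of concentric spheres attain its exponent. The closest result we know is the strong reverse small-set expansion theorem for the binary cube, conjectured by Ordentlich, Polyanskiy and Shayevitz~\cite{ops} and proved by Yu, Anantharam and Chen~\cite{yac} together with Yu~\cite{yu}. It bounds the average of $e^{\lambda d(x,y)}$ from below. We need a lower bound on a prescribed tail of the distance distribution, and we need it for every $q$. We obtain it from a sequential coupling in the manner of Marton~\cite{marton}, whose plan for the remaining coordinates is revised after every step. The container method of Kleitman and Winston~\cite{kw} then transfers the bound to random codes. Earlier applications of that method to the Boolean lattice appear in~\cite{btw}.

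\section{Problem Setup and Reduction to Two Blocks}
We assume \eqref{eq:range} throughout, abbreviate $L_r^{(n)}(q,M,N)$ to $L_n$, and put $\theta=1-1/q$ and $\bar R=\log q-R$. The function $h$ increases from $0$ to $\log q$ on $[0,\theta]$. For distributions on $\Sigma$, we write $H(P)$ for entropy, $D(P\|Q)$ for relative entropy and $\|P\|$ for the Euclidean norm. For $p,s\in[0,\theta]$, let
\begin{equation*}
U_p=\Bigl(1-p,\frac p{q-1},\ldots,\frac p{q-1}\Bigr),\qquad
p*s=1-\langle U_p,U_s\rangle=p+s-\frac{ps}\theta .
\end{equation*}
Thus $H(U_p)=h(p)$ and $U_\theta$ is uniform.

\subsection{Profiles and couplings}
For a coupling $\pi$ of $P$ and $Q$, let $I(\pi)=D(\pi\|P\times Q)$, and let $d(\pi)$ be the probability that the two symbols differ.

A \emph{profile} $\omega$ is a finite family of points $(p_j,s_j)\in[0,\theta]^2$ with weights $\omega_j\ge0$ of sum $1$. Points of weight zero are ignored. A profile describes blocks of relative lengths $\omega_j$, each carrying two concentric spheres of relative radii $p_j$ and $s_j$. Define
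\begin{gather*}
a(\omega)=\sum_j\omega_jh(p_j),\qquad b(\omega)=\sum_j\omega_jh(s_j),\qquad
\bar d(\omega)=\sum_j\omega_j\,(p_j*s_j),\\
J_\omega(\rho)=\min\Bigl\{\sum_j\omega_jI(\pi_j):\ \sum_j\omega_jd(\pi_j)\ge\rho\Bigr\},
\end{gather*}
where $\pi_j$ ranges over the couplings of $U_{p_j}$ and $U_{s_j}$, and $\min\emptyset=\infty$. Only product couplings have $I=0$, so
\begin{equation}\label{eq:positive}
J_\omega(\rho)>0\iff\bar d(\omega)<\rho .
\end{equation}

For $a,b\in(0,\log q)$ and $0\le\tau\le\min\{a,b\}/\log q$, let $\omega_{a,b,\tau}$ be the profile with weight $\tau$ at $(\theta,\theta)$ and weight $1-\tau$ at the point $(p,s)$ determined by
\begin{equation*}
\tau\log q+(1-\tau)h(p)=a,\qquad \tau\log q+(1-\tau)h(s)=b.
\end{equation*}
We call its first block \emph{free}, and we set
\begin{equation}\label{eq:E}
E(a,b,\rho)=\sup_\tau J_{\omega_{a,b,\tau}}(\rho).
\end{equation}

We will use two dual formulas. For $\lambda\ge0$, let
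\begin{equation*}
G_\lambda(P,Q)=\min_\pi\{I(\pi)-\lambda d(\pi)\},\qquad G_\lambda(p,s)=G_\lambda(U_p,U_s),
\end{equation*}
where $\pi$ ranges over the couplings of $P$ and $Q$. These form a compact convex set on which $I$ is continuous and convex. The minimax theorem therefore gives
\begin{equation}\label{eq:dual}
J_\omega(\rho)=\sup_{\lambda\ge0}\Bigl\{\lambda\rho+\sum_j\omega_jG_\lambda(p_j,s_j)\Bigr\}.
\end{equation}
Next, for distributions $u,v$, let $Z(u,v)=1+(e^\lambda-1)(1-\langle u,v\rangle)$. Then
\begin{equation}\label{eq:sink}
G_\lambda(P,Q)=\max_{u,v}\{-\log Z(u,v)-D(P\|u)-D(Q\|v)\}.
\end{equation}
Indeed, consider the distribution $\pi_{u,v}(i,j)=u_iv_je^{\lambda\mathbf 1[i\ne j]}/Z(u,v)$. If the expression in braces is finite, then for every coupling $\pi$ it equals $I(\pi)-\lambda d(\pi)-D(\pi\|\pi_{u,v})$. Hence it is at most $G_\lambda(P,Q)$, with equality if $\pi_{u,v}$ is itself a coupling of $P$ and $Q$. Such $u,v$ exist by Sinkhorn's theorem~\cite{sinkhorn}, applied on the supports of $P$ and $Q$: the rows and columns of a positive matrix can be scaled to have any prescribed positive sums with equal totals.

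\subsection{Symmetry reduction and sorting}
The first lemma lets us replace arbitrary distributions by the distributions $U_p$. Its case $u=P$ is an inequality of Harremo\"es and Tops\o e~\cite{ht}.

\begin{lemma}[Symmetry reduction]\label{lem:sym}
Let $p\in[0,\theta]$, $H(P)\ge h(p)$ and $D(P\|u)<\infty$. There is $t\in[0,p]$ such that $\|U_t\|\ge\|u\|$ and $D(U_p\|U_t)\le D(P\|u)$.
\end{lemma}

\begin{proof}
On $[0,\theta]$ the norm $\|U_t\|$ decreases from $1$ to $q^{-1/2}$. Choose $t$ with $\|U_t\|=\|u\|$. If $t\ge p$, we replace $t$ by $p$ and are done. Suppose that $t<p$. Then $t>0$, since otherwise $u$ and $P$ would be point masses, while $H(P)\ge h(p)>0$. Also $u_i\le1-t$ for every $i$, because $\|u\|^2\ge u_i^2+(1-u_i)^2/(q-1)$.

Let $f$ satisfy $f'''>0$ on $(0,1)$. Let $f_2$ be the quadratic that agrees with $f$ to first order at $t/(q-1)$ and in value at $1-t$. By the interpolation remainder formula, $f(z)-f_2(z)$ has the sign of $(z-t/(q-1))^2(z-1+t)$. So $f\le f_2$ on $(0,1-t]$, and also at $0$ if $f$ is continuous there. Since $u$ and $U_t$ have the same sum and the same sum of squares,
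\begin{equation}\label{eq:herm}
\sum_if(u_i)\le\sum_if_2(u_i)=\sum_if_2(U_t(i))=\sum_if(U_t(i)).
\end{equation}

If $p=\theta$, then $P$ is uniform, $u$ is positive, and \eqref{eq:herm} with $f=\log$ proves the lemma. Otherwise $U_p=U_t^{(\gamma)}$ for some $\gamma\in(0,1)$, where $u^{(\gamma)}$ denotes the distribution proportional to $(u_i^\gamma)_i$. We have the identity
\begin{equation}\label{eq:tilt}
\gamma D(P\|u)=(1-\gamma)H(P)-\log\sum_iu_i^\gamma+D(P\|u^{(\gamma)}).
\end{equation}
By \eqref{eq:herm} with $f(z)=z^\gamma$, none of the three terms on the right increases when $(P,u)$ is replaced by $(U_p,U_t)$.
\end{proof}

The vectors $U_t-U_\theta$ are nonnegative multiples of one vector. Applying the Cauchy--Schwarz inequality to $u-U_\theta$ and $v-U_\theta$, we get
\begin{equation}\label{eq:cs}
\|u\|\le\|U_t\|,\ \ \|v\|\le\|U_w\|\quad\Longrightarrow\quad 1-\langle u,v\rangle\ge t*w .
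\end{equation}
Put $\phi(t,w)=-\log(1+(e^\lambda-1)(t*w))$. We apply Lemma~\ref{lem:sym} and \eqref{eq:cs} to the maximizers in \eqref{eq:sink} and obtain
\begin{gather}
G_\lambda(P,Q)\le G_\lambda(p,s)\quad\text{if }H(P)\ge h(p)\text{ and }H(Q)\ge h(s),\label{eq:dom}\\
G_\lambda(p,s)=\max_{t,w\in[0,\theta]}\{\phi(t,w)-D(U_p\|U_t)-D(U_s\|U_w)\}.\label{eq:G}
\end{gather}
The maximum is attained with $t\le p$ and $w\le s$. The function $G_\lambda(p,s)$ is continuous, since it is lower semicontinuous by its definition and upper semicontinuous by \eqref{eq:G}.

For a sequence $(P_j,Q_j)_{j\le m}$ of pairs of distributions, its \emph{cost at distance $\Delta$} is the minimum of $\sum_jI(\pi_j)$ over couplings $\pi_j$ of $P_j$ and $Q_j$ with $\sum_jd(\pi_j)\ge\Delta$. Given multisets $S,T$ of $m$ numbers in $[0,\theta]$, match their elements in increasing order. The resulting pairs $(U_p,U_s)$ form the \emph{sorted sequence} of $S,T$, and we denote its cost by $W_{S,T}(\Delta)$. For $m=0$, the cost is $0$ if $\Delta\le0$ and $\infty$ otherwise.

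\begin{lemma}[Sorting]\label{lem:sort}
Suppose that $H(P_j)\ge h(p_j)$ and $H(Q_j)\ge h(s_j)$ for $j\le m$, where $p_j,s_j\in[0,\theta]$. Let $S$ and $T$ be the multisets of the $p_j$ and of the $s_j$. For every $\Delta$, the cost of $(P_j,Q_j)_{j\le m}$ is at most $W_{S,T}(\Delta)$.
\end{lemma}

\begin{proof}
As in \eqref{eq:dual}, the cost equals $\sup_{\lambda\ge0}\{\lambda\Delta+\sum_jG_\lambda(P_j,Q_j)\}$. By \eqref{eq:dom} and repeated exchanges, it is enough to show that
\begin{equation*}
G_\lambda(p,s')+G_\lambda(p',s)\le G_\lambda(p,s)+G_\lambda(p',s')\qquad(p\le p',\ s\le s').
\end{equation*}
Take maximizers $(t_1,w_1)\le(p,s')$ and $(t_2,w_2)\le(p',s)$ in \eqref{eq:G} for the two terms on the left. On the right, use their coordinatewise minimum for $(p,s)$ and their coordinatewise maximum for $(p',s')$.

The sum of the $\phi$ terms does not decrease, because with $\beta=e^\lambda-1$,
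\begin{equation*}
\partial_t\partial_w\phi=\frac{\beta/\theta}{1+\beta(t*w)}+\frac{\beta^2(1-t/\theta)(1-w/\theta)}{(1+\beta(t*w))^2}\ge0 .
\end{equation*}
The divergences involving $t_1,t_2$ change only if $t_2<t_1$. In that case $p'\ge t_1>0$, so $t_2>0$, and their sum changes by
\begin{equation*}
(p'-p)\Bigl(\log\frac{1-t_1}{t_1}-\log\frac{1-t_2}{t_2}\Bigr)\le0 .
\end{equation*}
The same argument applies to $w_1,w_2$.
\end{proof}

\subsection{Extremal profiles}
We now show that the profiles in \eqref{eq:E} are extremal among all profiles. For $q=2$ this follows from Yu's concavity theorem~\cite[Theorem~2]{yu}. We follow the same plan of counting the maximizers of a Lagrangian. For $q\ge3$ we count them with the Schwarzian derivative, a standard tool in interval dynamics~\cite{singer}.

\begin{lemma}[Maximizers]\label{lem:max}
Let $\lambda,\mu,\kappa>0$. The function $G_\lambda(p,s)+\mu h(p)+\kappa h(s)$ has at most one maximizer on $[0,\theta]^2$ other than $(\theta,\theta)$. If $q=2$, it has exactly one maximizer.
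\end{lemma}

\begin{proof}
Put $\gamma=1/(1+\mu)$ and $\gamma'=1/(1+\kappa)$. Substitute \eqref{eq:G} and maximize first over $p,s$. By \eqref{eq:tilt}, the unique optimum is $U_p=U_t^{(\gamma)}$, $U_s=U_w^{(\gamma')}$. It remains to count the maximizers of
\begin{equation*}
F=\phi(t,w)+\frac1\gamma\log\sum_iU_t(i)^\gamma+\frac1{\gamma'}\log\sum_iU_w(i)^{\gamma'}.
\end{equation*}
Write $U_t\propto(e^\xi,1,\ldots,1)$ and $U_w\propto(e^\eta,1,\ldots,1)$ with $\xi,\eta\in[0,\infty]$. The origin corresponds to $(p,s)=(\theta,\theta)$. Differentiation gives
\begin{equation*}
\partial_\xi F=\sigma(\gamma\xi)-\sigma(\xi-g(\eta)),\qquad
\partial_\eta F=\sigma(\gamma'\eta)-\sigma(\eta-g(\xi)),
\end{equation*}
where
\begin{equation*}
\sigma(z)=\frac{e^z}{e^z+q-1},\qquad g(z)=\lambda+\log\frac{e^z+c_1}{e^z+c_2},\qquad
c_1=q-2+e^{-\lambda},\quad c_2=(q-1)e^\lambda .
\end{equation*}
Here $g(0)=0$, $g(\infty)=\lambda$, and
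\begin{equation}\label{eq:gprime}
g'(z)=\frac{c_2-c_1}{e^z+c_1c_2e^{-z}+c_1+c_2}\in(0,1).
\end{equation}

For each $\eta\in[0,\infty]$, the unique best $\xi$ is the finite number $\xi(\eta)=g(\eta)/(1-\gamma)$. By symmetry, $\eta$ is also finite at a maximizer. So we count the maximizers of $f(\eta)=F(\xi(\eta),\eta)$ on $[0,\infty)$. The derivative $f'(\eta)$ has the sign of $\psi(\eta)-\eta$, where
\begin{equation*}
\psi(\eta)=\frac1{1-\gamma'}\,g\Bigl(\frac{g(\eta)}{1-\gamma}\Bigr),\qquad\psi(0)=0 .
\end{equation*}

The Schwarzian derivative $\mathcal Sg=g'''/g'-\frac32(g''/g')^2$ vanishes on M\"obius maps and satisfies $\mathcal S(g_1\circ g_2)=((\mathcal Sg_1)\circ g_2)(g_2')^2+\mathcal Sg_2$. Since $g$ is the logarithm of a M\"obius function of $e^z$, we get $\mathcal Sg=((g')^2-1)/2<0$, and hence $\mathcal S\psi<0$. Therefore
\begin{equation*}
\bigl((\psi')^{-1/2}\bigr)''=-\tfrac12(\psi')^{-1/2}\,\mathcal S\psi>0,
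\end{equation*}
and $\psi'=1$ has at most two solutions. By Rolle's theorem and $\psi(0)=0$, the function $f$ has at most two positive critical points. Two positive maximizers would have a third critical point between them, so there is at most one.

If $q=2$, then $c_1c_2=1$. By \eqref{eq:gprime}, both $g$ and $\psi$ are strictly concave on $[0,\infty)$, so $f$ has at most one positive critical point. Any two maximizers would give two such points.
\end{proof}

\begin{lemma}[Two blocks suffice]\label{lem:two}
Let $a,b\in(0,\log q)$. Every profile with $a(\omega)\ge a$ and $b(\omega)\ge b$ satisfies $J_\omega(\rho)\le E(a,b,\rho)$ for all $\rho$. If $q=2$, the supremum in \eqref{eq:E} is attained at $\tau=0$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$. Let $\Psi(a,b)$ be the maximum of $\sum_j\omega_jG_\lambda(p_j,s_j)$ over profiles with $a(\omega)\ge a$ and $b(\omega)\ge b$. It is attained by some profile $\omega^\star$, because the points $(h(p),h(s),G_\lambda(p,s))$ have a compact convex hull. By \eqref{eq:dual} and $G_0=0$, it suffices to show that $\omega^\star=\omega_{a,b,\tau}$ for some $\tau$, with $\tau=0$ if $q=2$.

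The function $\Psi$ is concave and nonincreasing on $[0,\log q]^2$. At the interior point $(a,b)$ it has a supergradient $(-\mu,-\kappa)$ with $\mu,\kappa\ge0$. Thus for all $p,s$,
\begin{equation*}
G_\lambda(p,s)+\mu h(p)+\kappa h(s)\le\Psi(a,b)+\mu a+\kappa b .
\end{equation*}
Averaging over $\omega^\star$ shows that every point of $\omega^\star$ maximizes the left side, and that $\mu(a(\omega^\star)-a)=\kappa(b(\omega^\star)-b)=0$.

We claim that $\mu>0$. For $p>0$, the product coupling gives
\begin{equation*}
G_\lambda(p,s)\le-\lambda(p*s)\le-\lambda s=G_\lambda(0,s).
\end{equation*}
If $s<\theta$, the second inequality is strict. If $s=\theta$, the first is strict: moving a small mass $z$ from each of the cells $(0,0),(1,1)$ to each of $(0,1),(1,0)$ raises $d$ by $2z$ and $I$ by $O(z^2)$. So $\mu=0$ would force $a(\omega^\star)=0<a$. Likewise $\kappa>0$. Hence $a(\omega^\star)=a$ and $b(\omega^\star)=b$, and Lemma~\ref{lem:max} gives the required form of $\omega^\star$.
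\end{proof}

\section{Counting Far Pairs}

\subsection{Products of spheres}
We first construct sets that have few far pairs.

\begin{lemma}[Sphere construction]\label{lem:sphere}
Let $\omega$ be a profile and let $\ell<J_\omega(\rho)$. There are sets $A,Y\subseteq\Sigma^n$ with $|A|=e^{(a(\omega)+o(1))n}$ and $|Y|=e^{(b(\omega)+o(1))n}$ such that, for large $n$, every $x\in A$ is at distance more than $\rho n$ from at most $e^{-\ell n}|Y|$ words of $Y$.
\end{lemma}

\begin{proof}
Split the coordinates into blocks of lengths $n_j=\omega_jn+O(1)$. Let $A$ consist of the words with exactly $\lfloor p_jn_j\rfloor$ nonzero symbols in block $j$ for each $j$. Define $Y$ in the same way from the $s_j$. The sizes follow from Stirling's formula.

By \eqref{eq:dual}, some $\lambda\ge0$ satisfies $\lambda\rho+\sum_j\omega_jG_\lambda(p_j,s_j)>\ell$. Let $(t_j,w_j)$ attain \eqref{eq:G} for $(p_j,s_j)$. Draw all symbols of $x$ and $y$ independently, with laws $U_{t_j}$ and $U_{w_j}$ in block $j$. Then
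\begin{align*}
\Pr(d(x,y)>\rho n)&\le\exp\Bigl(-\lambda\rho n-\sum_jn_j\phi(t_j,w_j)\Bigr),\\
\Pr(x\in A,\ y\in Y)&=\exp\Bigl(-\sum_jn_j\bigl(D(U_{p_j}\|U_{t_j})+D(U_{s_j}\|U_{w_j})\bigr)+o(n)\Bigr),
\end{align*}
by Markov's inequality for $e^{\lambda d(x,y)}$ and by Stirling's formula. The law of $(x,y)$ is constant on $A\times Y$. Dividing the two estimates shows that at most a proportion $e^{-\ell n}$ of $A\times Y$ is at distance more than $\rho n$. By symmetry, all $x\in A$ lie in the same number of these pairs.
\end{proof}

\subsection{Arbitrary sets}
The next theorem shows that no pair of sets does better, up to an arbitrarily small change of the parameters.

\begin{theorem}[Far pairs]\label{thm:far}
Fix $q\ge2$, $a,b\in(0,\log q)$, $\rho\in\mathbb R$ and $\epsilon>0$, and let $n$ be sufficiently large. If $A,Y\subseteq\Sigma^n$ satisfy $|A|\ge e^{(a+\epsilon)n}$ and $|Y|\ge e^{(b+\epsilon)n}$, then
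\begin{equation*}
\bigl|\{(x,y)\in A\times Y:d(x,y)>(\rho-\epsilon)n\}\bigr|\ge e^{-(E(a,b,\rho)+\epsilon)n}\,|A|\,|Y|.
\end{equation*}
\end{theorem}

\begin{proof}
Write $E=E(a,b,\rho)$ and assume that it is finite. All error terms below are uniform in $A$ and $Y$.

\emph{Step 1: fixing the conditional entropies.} We begin with a pigeonhole argument in the spirit of the inherently typical subset lemma of~\cite{ayz}. Let $\Gamma$ be the finite set of $p\in[0,\theta]$ for which $h(p)$ is a multiple of $\epsilon/2$. For $x\in A$, let $P_i$ be the law of the $i$th symbol of a uniform word of $A$, given that its first $i-1$ symbols agree with those of $x$. The \emph{label} $p_i$ is the largest $p\in\Gamma$ with $h(p)\le H(P_i)$. Both $P_i$ and $p_i$ depend only on $x_1,\ldots,x_{i-1}$.

There is $A'\subseteq A$ with $|A'|\ge|A|(n+1)^{-|\Gamma|}$ whose words all have the same multiset $S$ of labels. Define $P_i'$ like $P_i$, with $A'$ in place of $A$. For $x$ uniform on $A'$, the chain rule gives
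\begin{equation*}
\mathbb E\sum_iD(P_i'\|P_i)=\log\frac{|A|}{|A'|}=O(\log n).
\end{equation*}
By Pinsker's inequality and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tv}
\mathbb E\sum_i\|P_i'-P_i\|_{\rm TV}=o(n).
\end{equation}
Since entropy is uniformly continuous,
\begin{equation*}
\log|A'|=\mathbb E\sum_iH(P_i')\le\sum_{p\in S}h(p)+\frac{\epsilon n}2+o(n).
\end{equation*}
So $\sum_{p\in S}h(p)\ge an$ for large $n$. In the same way, $Y$ gives $Q_i,s_i,Y',Q_i'$ and a multiset $T$ with $\sum_{s\in T}h(s)\ge bn$. We view the sorted sequence of $S,T$ as a profile with weights $1/n$. Lemma~\ref{lem:two} then gives
\begin{equation}\label{eq:start}
W_{S,T}(\rho n)\le nE .
\end{equation}

\emph{Step 2: the coupling.} We generate $(x,y)\in A'\times Y'$ one coordinate at a time. Start with $S_1=S$, $T_1=T$ and $\Delta_1=\rho n$. Before step $i$, the two prefixes determine $P_i,Q_i$ and the labels $p_i,s_i$. The multisets $S_i,T_i$ hold the labels not yet used. The prefixes extend to words of $A'$ and $Y'$, so $p_i\in S_i$ and $s_i\in T_i$. Remove one copy of each to obtain $S_{i+1}$ and $T_{i+1}$.

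Consider the pair $(P_i,Q_i)$ followed by the sorted sequence of $S_{i+1},T_{i+1}$. By Lemma~\ref{lem:sort}, its cost at distance $\Delta_i$ is at most $W_{S_i,T_i}(\Delta_i)$, which is finite by induction. Let $\pi_i$ be the coupling of $P_i$ and $Q_i$ in an optimal solution, and put $\Delta_{i+1}=\Delta_i-d(\pi_i)$. Then
\begin{equation}\label{eq:step}
I(\pi_i)+W_{S_{i+1},T_{i+1}}(\Delta_{i+1})\le W_{S_i,T_i}(\Delta_i).
\end{equation}

Maximal couplings give a channel taking $P_i$ to $P_i'$ and a channel taking $Q_i$ to $Q_i'$. Pass the two components of $\pi_i$ independently through these channels. The result is a coupling $\pi_i'$ of $P_i'$ and $Q_i'$ with
\begin{equation}\label{eq:prime}
I(\pi_i')\le I(\pi_i),\qquad
d(\pi_i')\ge d(\pi_i)-\|P_i'-P_i\|_{\rm TV}-\|Q_i'-Q_i\|_{\rm TV}.
\end{equation}
Draw $(x_i,y_i)$ from $\pi_i'$.

Let $\Pi$ be the resulting law of $(x,y)$. Given both prefixes, $x_i$ has law $P_i'$, which depends only on the prefix of $x$. Hence $x$ is uniform on $A'$, and likewise $y$ is uniform on $Y'$. By \eqref{eq:start} and \eqref{eq:step}, the cost of the final empty sequence is finite, so $\Delta_{n+1}\le0$. Thus on every outcome
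\begin{equation}\label{eq:path}
\sum_iI(\pi_i)\le nE,\qquad\sum_id(\pi_i)\ge\rho n .
\end{equation}

\emph{Step 3: counting.} Let $\mathcal F$ be the set of pairs in $A'\times Y'$ at distance more than $(\rho-\epsilon)n$. The difference $d(x,y)-\sum_id(\pi_i')$ is a sum of martingale differences and has variance at most $n$. Chebyshev's inequality, together with \eqref{eq:tv}, its analogue for $Y$, \eqref{eq:prime}, \eqref{eq:path} and Markov's inequality, gives $\Pi(\mathcal F)=1-o(1)$.

By the chain rule, the relative entropy of $\Pi$ with respect to the uniform law on $A'\times Y'$ is $\mathbb E\sum_iI(\pi_i')\le nE$. The data processing inequality for the indicator of $\mathcal F$ now yields
\begin{equation*}
\Pi(\mathcal F)\log\frac{|A'|\,|Y'|}{|\mathcal F|}\le nE+\log2 .
\end{equation*}
Since $|A|/|A'|$ and $|Y|/|Y'|$ are polynomially bounded, the theorem follows.
\end{proof}

\section{Exponential Rate of the List Size}

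\subsection{Perturbing a profile}
The losses in Theorem~\ref{thm:far} can be absorbed by adding a short block. By \eqref{eq:range}, we may fix $s_0\in(0,\alpha)$ and $c>0$ with $s_0\le\alpha-c$ and $h(s_0)\ge\nu+c$. For $0<\delta<1$, form $\omega^\delta$ by multiplying the weights of $\omega$ by $1-\delta$ and adding the point $(0,s_0)$ with weight $\delta$.

\begin{lemma}[Perturbation]\label{lem:pert}
If $b(\omega)\ge\nu-c\delta$, then
\begin{equation*}
a(\omega^\delta)=(1-\delta)a(\omega),\qquad b(\omega^\delta)>\nu,\qquad
J_{\omega^\delta}(\alpha)\ge(1-\delta)J_\omega(\alpha+c\delta).
\end{equation*}
If $\bar d(\omega)\le\alpha$, then $J_{\omega^\delta}(\alpha)>0$.
\end{lemma}

\begin{proof}
The first identity is immediate, and $b(\omega^\delta)\ge(1-\delta)(\nu-c\delta)+\delta(\nu+c)>\nu$. The only coupling of $U_0$ and $U_{s_0}$ has $I=0$ and $d=s_0$. To reach distance $\alpha$, the old blocks must therefore have average distance at least $(\alpha-\delta s_0)/(1-\delta)\ge\alpha+c\delta$. The last claim follows from \eqref{eq:positive}.
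\end{proof}

\subsection{Main theorem: the optimal exponent}
A set $A$ of size $e^{an}$ has a translate containing at least $e^{(a-\bar R)n}$ codewords. In the sphere construction, each of them rules out a proportion of about $e^{-nE(a,\nu,\alpha)}$ of the candidate reads, so about $e^{nE(a,\nu,\alpha)}$ of them can be kept together. With $z^+=\max\{z,0\}$, we therefore define
\begin{equation*}
\Lambda_q(R,\alpha,\nu)=\sup_{0<a<\log q}\min\bigl\{(a-\bar R)^+,\ E(a,\nu,\alpha)\bigr\}.
\end{equation*}

By a \emph{random code} we mean a uniformly random subset $\mathcal C\subseteq\Sigma^n$ of size $\lceil e^{Rn}\rceil$. For a fixed set $A$ and an integer $L\ge1$, a union bound over the $L$-subsets of $A$ gives
\begin{equation}\label{eq:random}
\Pr(|\mathcal C\cap A|\ge L)\le\frac{(2|A|e^{-\bar Rn})^L}{L!}.
\end{equation}

\begin{theorem}[Optimal list-size exponent]\label{thm:main}
For every fixed $q\ge2$ and all $\alpha,\nu,R$ satisfying \eqref{eq:range},
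\begin{equation*}
\lim_{n\to\infty}\frac1n\log L_{\alpha n}^{(n)}(q,e^{Rn},e^{\nu n})=\Lambda_q(R,\alpha,\nu).
\end{equation*}
A random code attains this exponent with probability tending to $1$.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda_q(R,\alpha,\nu)$.

\emph{Lower bound.} Since $\nu<h(\alpha)$, we have $L_n\ge1$ for large $n$. This settles the case $\Lambda=0$. Otherwise let $0<\ell<\ell'<\Lambda$. By the definition of $\Lambda$ and Lemma~\ref{lem:pert} with small $\delta$, there is a profile $\omega$ with
\begin{equation*}
a(\omega)-\bar R>\ell',\qquad b(\omega)>\nu,\qquad J_\omega(\alpha)>\ell'.
\end{equation*}
Take $A,Y$ from Lemma~\ref{lem:sphere}, applied with $\ell'$ and $\rho=\alpha$. Let $\mathcal C$ be any code of size at least $e^{Rn}$. Averaging over translations modulo $q$, we find $z$ such that $z+A$ contains at least $|A|e^{-\bar Rn}$ codewords. Select $\lceil e^{\ell n}\rceil$ of them. All but a proportion $\lceil e^{\ell n}\rceil e^{-\ell'n}=o(1)$ of the words of $z+Y$ are within distance $\alpha n$ of every selected codeword. These words form a set of more than $e^{\nu n}$ reads. Hence $L_n\ge e^{\ell n}$ for large $n$.

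\emph{Upper bound.} Let $\ell>\Lambda$. A list is never larger than the code, so we may assume that $\ell<R$. Put $a=\bar R+\ell$. Take $\delta>0$ so small that
\begin{equation*}
(1-\delta)a-\bar R>\Lambda,\qquad(1-\delta)\ell\ge\Lambda,\qquad\epsilon:=c\delta<\nu .
\end{equation*}
The first condition forces $E((1-\delta)a,\nu,\alpha)\le\Lambda$. For each $\omega=\omega_{a,\nu-\epsilon,\tau}$, Lemmas~\ref{lem:pert} and~\ref{lem:two} give
\begin{equation*}
(1-\delta)J_\omega(\alpha+\epsilon)\le J_{\omega^\delta}(\alpha)\le E((1-\delta)a,\nu,\alpha)\le\Lambda .
\end{equation*}
Therefore $E(a,\nu-\epsilon,\alpha+\epsilon)\le\ell$.

Let $Y$ be any set of at least $e^{\nu n}$ reads. By Theorem~\ref{thm:far}, for every set $A$ with $|A|\ge e^{(a+\epsilon)n}$ there is $y\in Y$ with
\begin{equation*}
|A\cap B_{\alpha n}(y)|\le\bigl(1-e^{-(\ell+\epsilon)n}\bigr)|A|.
\end{equation*}
Start from $A=\Sigma^n$, and replace $A$ by such an intersection until $|A|<e^{(a+\epsilon)n}$. This takes at most $k=\lceil ne^{(\ell+\epsilon)n}\log q\rceil$ steps. We call the final set a \emph{container}. It contains every word consistent with $Y$.

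A container is determined by a sequence of at most $k$ words. So, over all choices of $Y$, there are at most $(q^n+1)^k=e^{O(nk)}$ containers. Each satisfies $2|A|e^{-\bar Rn}\le k$ for large $n$. By \eqref{eq:random}, it contains $n^2k$ or more words of a random code with probability at most $(e/n^2)^{n^2k}$. A union bound shows that, with probability tending to $1$, every list has fewer than $n^2k=e^{(\ell+\epsilon+o(1))n}$ words. Letting $\delta\to0$ and then $\ell\to\Lambda$ completes the proof.
\end{proof}

\subsection{Capacity}
Define
\begin{equation}\label{eq:cap}
C_q(\alpha,\nu)=\min\,(1-\tau)(\log q-h(p)),
\end{equation}
where the minimum is over $\tau\in[0,1]$ and $p,s\in[0,\theta]$ satisfying
\begin{equation}\label{eq:capcon}
\tau\log q+(1-\tau)h(s)=\nu,\qquad\tau\theta+(1-\tau)(p*s)=\alpha .
\end{equation}
The feasible set is compact and contains a point with $\tau=0$ and $p>0$. The value of $\tau$ determines $s$ and then $p$, so this is a one-dimensional minimization.

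Below this rate, a bounded number of well-chosen reads already determines a small container. We describe the container by the symbol frequencies of these reads, as in soft-decision reconstruction~\cite{scky}.

\begin{theorem}[Capacity]\label{thm:cap}
Assume \eqref{eq:range}. Then $\Lambda_q(R,\alpha,\nu)>0$ if and only if $R>C_q(\alpha,\nu)$. If $R=C_q(\alpha,\nu)-\epsilon$ with $\epsilon>0$ fixed, then with probability tending to $1$ as $n\to\infty$, every list of a random code has size $O(\epsilon^{-1}\log(2+1/\epsilon))$. The implied constant depends only on $q,\alpha,\nu$.
\end{theorem}

\begin{proof}
Put $a^\star=\log q-C_q(\alpha,\nu)>0$. We claim that for $a\in(0,\log q)$,
\begin{equation}\label{eq:astar}
E(a,\nu,\alpha)>0\iff a<a^\star .
\end{equation}
If $E(a,\nu,\alpha)>0$, then some $\omega_{a,\nu,\tau}$ has $\bar d<\alpha$ by \eqref{eq:positive}. Increasing its parameter $p$ until $\bar d=\alpha$ gives a solution of \eqref{eq:capcon}, so $a<a^\star$. Conversely, let $a<a^\star$, and let $\omega$ be the profile of an optimal solution of \eqref{eq:cap}. For small $\delta$, Lemmas~\ref{lem:two} and~\ref{lem:pert} give $E(a,\nu,\alpha)\ge J_{\omega^\delta}(\alpha)>0$. This proves \eqref{eq:astar}, and with it the first assertion.

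Now let $R=C_q(\alpha,\nu)-\epsilon$. Put $\delta=\epsilon/(2\log q)$ and $k=\lceil(q-1)/(c\delta)\rceil$. Given $Y$ with $|Y|\ge e^{\nu n}$, let $Q_i$ be the law of the $i$th symbol of a uniform word of $Y$. Subadditivity gives $\sum_iH(Q_i)\ge\nu n$. Draw $k$ independent uniform reads from $Y$, and let $\widehat Q_i$ be the empirical distribution of their $i$th symbols. Bounding relative entropy by the $\chi^2$ divergence, we get
\begin{equation*}
H(Q_i)-\mathbb EH(\widehat Q_i)=\mathbb ED(\widehat Q_i\|Q_i)\le\frac{q-1}k\le c\delta .
\end{equation*}
Fix an outcome with $\sum_iH(\widehat Q_i)\ge(\nu-c\delta)n$. A word consistent with $Y$ has average distance at most $\alpha n$ from these $k$ reads, so it belongs to
\begin{equation*}
A=\Bigl\{x\in\Sigma^n:\sum_i\bigl(1-\widehat Q_i(x_i)\bigr)\le\alpha n\Bigr\}.
\end{equation*}

Suppose that $A$ is nonempty, and let $P_i$ be the law of the $i$th symbol of a uniform word of $A$. Define a profile $\omega$ with weights $1/n$ by $h(p_i)=H(P_i)$ and $h(s_i)=H(\widehat Q_i)$. Lemma~\ref{lem:sym} with $u=P$ gives $\|P_i\|\le\|U_{p_i}\|$ and $\|\widehat Q_i\|\le\|U_{s_i}\|$. By \eqref{eq:cs},
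\begin{equation*}
\bar d(\omega)\le\frac1n\sum_i\bigl(1-\langle P_i,\widehat Q_i\rangle\bigr)\le\alpha .
\end{equation*}
Lemma~\ref{lem:pert} now gives $b(\omega^\delta)>\nu$ and $J_{\omega^\delta}(\alpha)>0$. By Lemma~\ref{lem:two} and \eqref{eq:astar}, $(1-\delta)a(\omega)\le a^\star$. Therefore
\begin{equation*}
\log|A|\le\sum_iH(P_i)=na(\omega)\le(a^\star+\epsilon/2)n=(\bar R-\epsilon/2)n .
\end{equation*}
At most $(k+1)^{qn}$ sets $A$ arise in this way. By \eqref{eq:random}, the probability that one of them contains $L$ codewords is at most $(k+1)^{qn}(2e^{-\epsilon n/2})^L$. This tends to $0$ for $L=\lceil3q\epsilon^{-1}\log(k+1)\rceil$.
\end{proof}

\section{Explicit Evaluation and Critical Rates}
For $q=2$ no free block is needed, and the formula can be solved. Write $\nu=H(s)$ with $0<s<\alpha<1/2$, and put
\begin{equation*}
p_1=\alpha-s,\qquad p_0=\frac{\alpha-s}{1-2s},\qquad
K(p)=sH\Bigl(\frac{p+s-\alpha}{2s}\Bigr)+(1-s)H\Bigl(\frac{p-s+\alpha}{2(1-s)}\Bigr).
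\end{equation*}
On $[p_1,p_0]$, both arguments of $H$ increase to $p_0<1/2$. So $K$ is strictly increasing and $K(p_0)=H(p_0)$. The two critical rates are
\begin{equation*}
C_2=\log2-H(p_0),\qquad R_1=\log2-K(p_1)=\log2-(1-s)H\Bigl(\frac{\alpha-s}{1-s}\Bigr).
\end{equation*}

\begin{corollary}[Binary codes]\label{cor:bin}
Let $q=2$ and $\nu=H(s)$ with $0<s<\alpha<1/2$. The capacity is $C_2$, and
\begin{equation*}
\Lambda_2(R,\alpha,\nu)=
\begin{cases}
0,&0<R\le C_2,\\
H(K^{-1}(\bar R))-\bar R,&C_2\le R\le R_1,\\
H(\alpha-s)-\bar R,&R_1\le R\le\log2 .
\end{cases}
\end{equation*}
Moreover, $\Lambda_2(R,\alpha,\nu)=\Theta((R-C_2)^2)$ as $R$ decreases to $C_2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:two}, $E(H(p),\nu,\alpha)$ is the least value of $I(\pi)$ over couplings of $U_p$ and $U_s$ with $d(\pi)\ge\alpha$, and it is nonincreasing in $p\in(0,1/2)$. It is infinite for $p<p_1$ and zero for $p\ge p_0$. For $p_1\le p\le p_0$, convexity makes the constraint tight. Then $\pi(1,1)=(p+s-\alpha)/2$ and $I(\pi)=H(p)-K(p)$.

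If $K(p_1)\le\bar R\le K(p_0)$, this function meets the increasing function $H(p)-\bar R$ where $K(p)=\bar R$. If $\bar R\le K(p_1)$, the supremum defining $\Lambda_2$ is approached as $p$ increases to $p_1$. If $\bar R\ge H(p_0)$, the supremum is zero. This gives the three cases.

For $p$ just below $p_0$, each cell of $\pi$ differs from that of $U_p\times U_s$ by $\pm(1-2s)(p_0-p)/2$. Hence $H(p)-K(p)=\Theta((p_0-p)^2)$. It follows that $R-C_2=H(p_0)-K(p)=\Theta(p_0-p)$ when $K(p)=\bar R$, which proves the last claim.
\end{proof}

The three ranges have a geometric meaning. Above $R_1$, the optimal exponent is forced by taking the reads from a ball of relative radius about $s$ and the codewords from a concentric ball of relative radius about $\alpha-s$, as in Harper's theorem. Between $C_2$ and $R_1$, a longer list is obtained by taking the codewords from a larger sphere and discarding the reads that are too far from one of them. In particular, the capacity is strictly smaller than the value $\log2-H(\alpha-s)$ suggested by concentric balls.

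Table~\ref{tab} evaluates Corollary~\ref{cor:bin} at $\alpha=1/4$. For comparison, the list decoding capacity with a single read is $0.189$ bits per symbol.

\begin{table}[h]
\centering
\caption{Binary codes with $\alpha=1/4$. All columns except the first are in bits per symbol.}
\label{tab}
\begin{tabular}{c|cccc}
$s$&$\nu$&$C_2$&$R_1$&$\Lambda_2$ at full rate\\\hline
0.05&0.286&0.236&0.295&0.722\\
0.10&0.469&0.304&0.415&0.610\\
0.15&0.610&0.408&0.556&0.469\\
0.20&0.722&0.586&0.730&0.286
\end{tabular}
\end{table}

For each $q\ge3$, the free block is needed for some parameters. To see this, put $\hat p=1-p/\theta$, $\hat s=1-s/\theta$ and
\begin{equation*}
\chi(z)=\frac{\log q-h(\theta(1-z))}{z^2}=\frac{q-1}2-\frac{(q-1)(q-2)}6\,z+O(z^2).
\end{equation*}
The constraints \eqref{eq:capcon} become $(1-\tau)\hat s^2\chi(\hat s)=\log q-\nu$ and $(1-\tau)\hat p\hat s=1-\alpha/\theta$. The objective in \eqref{eq:cap} then equals
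\begin{equation*}
\frac{(1-\alpha/\theta)^2}{\log q-\nu}\,\chi(\hat p)\,\chi(\hat s).
\end{equation*}
Choose $\alpha,\nu$ so that $\hat p=\hat s=z$ at $\tau=0$, with $z>0$ small. There, the derivatives of $\log\hat p$ and $\log\hat s$ with respect to $\tau$ are both $1/2+O(z)$. Since $\chi$ is strictly decreasing near $0$, a small positive $\tau$ gives a smaller objective than $\tau=0$.

The codes in Theorems~\ref{thm:main} and~\ref{thm:cap} are random, and we give no efficient decoder for them. Our results also leave open the best rate for one prescribed constant list size, such as the list size two considered in~\cite{vwv}.

\end{document}
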